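# Robustness Without Recovery: Worst-Subclass Learning Is Easier Than Finding the Subclasses

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on coarse labels can fail badly on a subclass that nobody has annotated. The standard remedy is to estimate the subclasses and then optimize the worst performance among them. For $k$ Gaussian subclasses in $d$ dimensions, however, the estimation step has statistical query complexity $d^{\Omega(k)}$. We show that this step can be avoided. Given a weighted ERM oracle for an arbitrary hypothesis class, our algorithm SIFT attains the optimal worst-subclass risk up to any desired error, with no subclass labels and no separation assumption. Its running time is a polynomial in $d$ *whose degree does not depend on $k$*. The guarantee covers arbitrary nonsingular Gaussians for bounded Lipschitz losses, and well-conditioned Gaussians for all bounded losses. The same algorithm measures the subclass risks of any black-box model. It evaluates the model at synthetic inputs, and we show that statistical query methods that see only the model's errors on real data still pay $d^{\Omega(k)}$.

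## 1 Introduction

A labeled class is often a union of unlabeled subclasses, and a model with good average accuracy can be very poor on one of them. This is known as *hidden stratification* [1]. Sohoni, Dunnmon, Angus, Gu and Ré [2] proposed GEORGE to measure and mitigate it. GEORGE clusters each class and passes the clusters to group distributionally robust optimization (GDRO) [3]. For Gaussian subclasses and Lipschitz losses, they proved that an idealized version converges to the optimal worst-subclass risk.

Their proof begins by learning the whole mixture, using an exponential-time estimator [4]. General polynomial-time estimators cost $d^{O(k)}$ [5], and statistical query (SQ) algorithms cannot do better [6]. Every method that first recovers the subclasses faces this obstacle. The user, however, only needs a model that does well on them. We ask whether this goal is computationally easier than recovery, and show that it is. The argument has three parts.

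First, in Section 3 we study when a model's failures expose a subclass. It was observed in [2, Section 3.2] that subclasses with different accuracies must be statistically distinguishable. We determine when this can be exploited efficiently. The errors of a model on real data are not enough: measuring its worst-subclass error from them has SQ complexity $d^{\Omega(k)}$ (Theorem 1). Its behavior near affine combinations of four examples is enough, whatever the model (Lemma 2).

Second, in Section 4 we present SIFT, which maintains a partition of the true subclasses into groups. The groups may overlap heavily, and their internal structure may be too hard to learn. We nevertheless construct synthetic data, with signed weights, that reproduces each group's distribution in total variation. SIFT runs GDRO on these data and probes the resulting model. Either the model is nearly optimal for the true subclasses, or the probe refines the partition.

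Third, in Section 5 we prove our main result (Theorem 2). SIFT comes within $\epsilon$ of the optimal worst-subclass risk using $O(k^2\log k/\epsilon^2)$ ERM calls and time
$$\mathrm{poly}(d,D)\cdot\big(2\kappa/(\alpha\epsilon)\big)^{C(k)}.$$
Here $D$ is the pseudo-dimension of the loss class, $\alpha$ is the smallest subclass probability, and $\kappa$ is a condition number or a Lipschitz constant. The degree of $\mathrm{poly}$ is an absolute constant. The hard instances of [6] have $\alpha$ and $\kappa$ independent of $d$, so the theorem applies to them.

## 2 Background

### 2.1 Related Work

**Robustness Without Group Labels.** GEORGE, JTT [7] and the recent method of Garg et al. [8] infer groups from a trained model's features or errors. BARACK [9] gives guarantees when some group labels are available. The closest result to ours is Theorem 1 of [2]. It has an asymptotic $\tilde O(n^{-1/2})$ rate, with constants that depend on the mixture and no efficient algorithm. Our guarantee is computational, and uniform over the mixtures we allow.

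**Learning Gaussian Mixtures.** Mixtures of $k$ arbitrary Gaussians can be learned in polynomial time for fixed $k$ [10, 11], with $d^{O(k)}$ dependence on the dimension [5]. Running GDRO on samples from the learned components is, to our knowledge, the fastest earlier solution to our problem for general hypothesis classes. It needs no bound on $\kappa$. The SQ lower bound for this route is due to Diakonikolas, Kane and Stewart [6], and there is related cryptographic evidence [12]. Theorem 1 adapts the construction of [6].

**Techniques.** Several of our ingredients have precedents. Partial clustering in Frobenius norm appears in [5]. Queried gradients of a smoothed function are used to find relevant directions in [13, 14]. Splitting a quadratic form by eigenvalue size is standard for polynomial threshold functions [15]. The use of real algebraic geometry for moment problems follows Belkin and Sinha [11]. Signed weights are used to correct label noise in [16], and robust optimization is reduced to an oracle in [17]. The main new ingredient is a sampler for overlapping groups whose distributions are never learned (Lemma 6).

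### 2.2 Problem Setup

We observe independent examples $(x,y)$, where $x\in\mathbb R^d$ is a feature vector and $y$ is a superclass label. Each example belongs to one of at most $k$ unobserved subclasses, where $k\ge2$. Subclass $c$ has probability at least $\alpha$ and determines a label $y(c)$. Its features have law $\mathcal N_c=\mathcal N(\mu_c,\Sigma_c)$, with $\Sigma_c\succ0$. As in the analysis of [2], we work directly in the feature space in which the subclasses are Gaussian.

For a loss $\ell\in[0,1]$ and a model $f$ in a class $\mathcal F$, let
$$R_c(f)=\mathbb E_{x\sim\mathcal N_c}\,\ell(f(x),y(c)),\qquad R_{\rm robust}(f)=\max_cR_c(f).$$
We extend $R_c$ linearly to the set $\Delta(\mathcal F)$ of finite random mixtures of models. Let $D$ bound the pseudo-dimension of $\{x\mapsto\ell(f(x),y):f\in\mathcal F\}$ for every $y$, under the usual measurability conditions. We assume that, for some $\kappa\ge1$, **at least one** of the following holds.

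* **(A)** $\Sigma_c\succeq\kappa^{-1}\mathrm{Cov}(x\mid y=y(c))$ for all $c$. The models and the loss are arbitrary.
* **(B)** Each map $x\mapsto\ell(f(x),y)$ is $\kappa$-Lipschitz for the norm $v\mapsto|\mathrm{Cov}(x\mid y)^{-1/2}v|$. The Gaussians are arbitrary.

The learner knows $k,\alpha,\kappa,D$ and which condition holds. It may evaluate models at any input. It also has an *ERM oracle*, which minimizes $\sum_iw_i\,\ell(f(x_i),y_i)$ over $\mathcal F$ for given real weights $w_i$. For binary labels and the 0–1 loss, a negative weight amounts to flipping the label, so this is ordinary weighted ERM.

Time counts examples, model evaluations and real arithmetic, with Gaussian sampling and eigendecomposition available at polynomial cost. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$ unless $k$ is displayed. The degree of $\mathrm{poly}(\cdot)$ never does. "With high probability" (w.h.p.) means that the failure probability can be made smaller than any prescribed positive function of $k$ by adjusting constants. Accuracy parameters lie in $(0,1)$. The *parameter distance* between two Gaussians is $|\mu-\mu'|+\|\Sigma-\Sigma'\|_F$.

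## 3 Detecting Hidden Stratification

In Section 3.1 we put the data in a normal form. In Section 3.2 we compare two kinds of access to a trained model.

### 3.1 A Normal Form for the Data

For $K\ge2$, call a mixture $\mathcal P=\sum_c\pi_c\mathcal N_c$ of at most $k$ Gaussians *$K$-regular* if, for all $c$,
$$\pi_c\ge1/K,\qquad|\mu_c|\le K,\qquad\Sigma_c\succeq I/K,\qquad\|\Sigma_c-I\|_F\le K.$$
Subclasses with very different covariances are easy to tell apart. This lets us reduce to regular mixtures.

**Lemma 1.** *There is $n_0=\mathrm{poly}(d)(2/\alpha)^{O(1)}$ with the following property. For any $n\ge n_0$, in time $n_0$ and w.h.p., we can partition the subclasses into **blocks**, each inside one superclass, so that:*

1. *An explicit rule sends a fresh example to the block of its subclass, except with probability $1/(100n)$.*
2. *In explicit affine coordinates for each block, and after a random perturbation of the examples in case (B), every block is $K$-regular with $K=(2\kappa\log n/(\alpha\epsilon))^{O(1)}$. The perturbation changes each $R_c(f)$ by at most $\epsilon$.*

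### 3.2 When Does a Model Expose the Subclass on Which It Fails?

Many auditing methods look at the data together with the model's errors on those data. The next theorem limits all such methods in the SQ model. A statistical query of tolerance $t$ returns the expectation of a chosen $[-1,1]$-valued function, up to an adversarial error $t$.

**Theorem 1.** *Let $k\ge5$ be odd. There are $\alpha,\kappa>0$, depending only on $k$, such that the following holds. Suppose an algorithm makes $q$ statistical queries of tolerance $t$ to the law of $(x,\mathbf 1[f(x)\ne y])$ within one superclass. Suppose that, on every instance satisfying (A), it estimates the worst-subclass error of $f$ in that superclass to within $0.1$, with probability $2/3$. Then $q/t^2=\Omega(d^{(k-1)/2})$.*

Evaluating the model away from the data changes the picture. For a subspace $V\subseteq\mathbb R^d$ and a subspace $\mathcal A$ of symmetric matrices, define two pseudometrics on the subclasses of a block:
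$$\mathrm{lin}_V(c,c')=\max_{u\in V,\,|u|\le1}\Big(|u\cdot(\mu_c-\mu_{c'})|+|u^\top(\Sigma_c-\Sigma_{c'})u|\Big),$$
$$\mathrm{quad}_{\mathcal A}(c,c')=\max_{A\in\mathcal A,\,\|A\|_F\le1}|\langle A,\Sigma_c-\Sigma_{c'}\rangle|.$$

**Lemma 2 (Probing).** *Let $\mathcal P$ be $K$-regular, and let $h:\mathbb R^d\to[0,1]$ be a measurable black box. In time $\mathrm{poly}(d)(K/\epsilon)^{O(1)}$ we can compute $V$ and $\mathcal A$, of dimension $(K/\epsilon)^{O(1)}$, such that w.h.p., for all $c,c'$,*
$$|\mathbb E_{\mathcal N_c}h-\mathbb E_{\mathcal N_{c'}}h|\le\epsilon+(K/\epsilon)^{O(1)}\big(\mathrm{lin}_V(c,c')+\mathrm{quad}_{\mathcal A}(c,c')\big).$$

Thus a model that treats two subclasses differently supplies a short list of features that distinguishes them.

## 4 SIFT: Mitigating Hidden Stratification Without Recovering the Subclasses

SIFT first applies Lemma 1. In each block it keeps spaces $V$ and $\mathcal A$, which start as arbitrary lines and only grow. It draws $T$ uniformly from $\{1,\dots,20k^2\}$, runs $T$ rounds, and returns the output of the last one.

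Each round has a resolution $\delta$, initially $\min(\epsilon,1/K)$, and uses
$$\gamma=\delta^{C_1},\qquad\tau=\delta^{C_2},\qquad\delta^+=\delta^{C_3}.$$
The constants $C_1\ll C_2\ll C_3$ depend only on $k$. The next round has resolution $\delta^+$. If an operation is undefined, such as inverting a singular matrix, the round stops and keeps the features added so far.

### 4.1 Step 1: Synthesizing the Groups

A *sampler* is a random pair $(w,x)\in\mathbb R\times\mathbb R^d$. It represents the signed measure $E\mapsto\mathbb E[w\mathbf 1_E(x)]$. We build samplers from three tools.

#### 4.1.1 Three Tools

The first tool isolates subclasses that differ along a known direction. We write $(m,v)$ for the mean and variance of a univariate Gaussian, and compare such pairs in $\ell_1$.

**Lemma 3.** *There is $r_0=r_0(k)\ge k$ such that the following hold for univariate Gaussians with $|m|\le2K$ and $0\le v\le2K$.*

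*(a) Consider a mixture of at most $k$ of them, with weights at least $1/K$. Given its first $r_0$ moments to within $\zeta$, in time $(K/\zeta)^{O(1)}$ we can list at most $k$ pairs that are within Hausdorff distance $K^{O(1)}\zeta^{\Omega(1)}$ of its set of parameter pairs.*

*(b) Consider at most $k$ of them, with pairwise distances at least $\gamma$ and expectations $\mathbb E_l$. For each $j$ there is a polynomial $g$ of degree at most $r_0$, with coefficients bounded by $(K/\gamma)^{O(1)}$, such that $\mathbb E_lg=\mathbf 1[l=j]$ and $\mathbb E_lg'=\mathbb E_lg''=0$ for all $l$. It can be found by solving a linear system.*

Two covariances can also differ slightly in very many directions, so that no single direction is useful. The second tool handles this case. For a symmetric matrix $B$, let $\mathcal M_t$ be the operation that moves $x$ to $(I-tB)^{1/2}x$ and gives it the weight
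$$\omega_t(x)=\det(I-tB)^{1/2}\exp(t\,x^\top Bx/2).$$
When $B$ has small operator norm, every subclass is almost an eigenvector of this operation.

**Lemma 4.** *Let $\mathcal P$ be $K$-regular, $\|B\|_F\le1/K$, and $\|B\|_{\rm op}\le\tau\le K^{-C}$ for a sufficiently large $C=C(k)$. Put $\lambda_c=\exp(\langle B,\Sigma_c-I\rangle/2)$. For $|t|\le4r_0$,*
$$\mathcal M_t\mathcal N_c=Z_{c,t}\,\mathcal N_{c,t},$$
*where $|Z_{c,t}-\lambda_c^t|\le K^{O(1)}\tau$ and $\mathcal N_{c,t}$ is a Gaussian within parameter distance $K^{O(1)}\tau$ of $\mathcal N_c$. Moreover, $\mathbb E_{\mathcal P}\,\omega_t^4=O(1)$ for $|t|\le r_0$.*

Weights that cancel a subclass's total mass need not cancel its distribution, because they are correlated with the example. The third tool finds the directions that carry this correlation, so that we can resample them.

**Lemma 5.** *Let $\mathcal P$ be $K$-regular and $|u|=1$. In time $\mathrm{poly}(d)(K/\zeta)^{O(1)}$ we can compute a subspace $\Gamma(u,\zeta)$ of dimension $(K/\zeta)^{O(1)}$. With probability at least $1-\zeta$, every vector $\Sigma_cu$ is within $\zeta$ of it.*

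#### 4.1.2 The Construction

In each block, with distribution $\mathcal P$, do the following.

**(a) Choose features.** Draw uniform unit elements $u\in V$ and $A\in\mathcal A$. Add to $V$ the eigenvectors of $A$ whose eigenvalues exceed $\tau$ in absolute value. Let $B$ be the rest of the spectral decomposition of $A$, divided by $K$.

**(b) Solve two univariate problems.** For $t=1,\dots,r_0$, estimate $\mathbb E(u\cdot x)^t$ and $\mathbb E\,\omega_t$ to within $\tau$. By Lemma 4, the latter approximate the moments of point masses at the $\lambda_c$ with weights $\pi_c$. Lemma 3(a) therefore gives a list $\Theta$ approximating the pairs $(u\cdot\mu_c,u^\top\Sigma_cu)$, and a list $\Lambda$ approximating the $\lambda_c$. Replace $\Theta$ by a maximal $\gamma/2$-separated subset.

**(c) Filter.** For each $(\theta,\hat\lambda)\in\Theta\times\Lambda$, let $g$ be the polynomial of Lemma 3(b) that selects $\theta$ from $\Theta$. Let
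$$p(\lambda)=\prod_{\lambda'\in\Lambda:\ |\lambda'-\hat\lambda|\ge\gamma/3}\frac{\lambda-\lambda'}{\hat\lambda-\lambda'}=\sum_{t=0}^{k-1}a_t\lambda^t.$$
Draw $x\sim\mathcal P$ and a uniform $t\in\{0,\dots,k-1\}$, and set
$$x_1=(I-tB)^{1/2}x,\qquad w=k\,a_t\,\omega_t(x)\,g(u\cdot x_1).$$
Estimate $\mathbb Ew$ to within $\tau$. Discard the filter if the estimate is below $1/(2K)$, and otherwise divide $w$ by the estimate. Then compute estimates $\hat\mu$ of $\mathbb E[wx_1]$ and $\hat M$ of $\mathbb E[w(x_1x_1^\top-I)]$, to within $\tau$ in Euclidean and Frobenius norm. Put $\hat\Sigma=I+\hat M-\hat\mu\hat\mu^\top$.

**(d) Resample.** Compute $W=\Gamma(u,\tau)$. For each retained filter, put $U=\hat\Sigma^{-1}W$, and let $L$ be the projection with range $W$ and kernel $U^\perp$. Output the sampler $(w,x_2)$, where
$$x_2=(I-L)x_1+L\hat x,\qquad\hat x\sim\mathcal N(\hat\mu,\hat\Sigma)\text{ independently}.$$
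Finally, take an orthonormal basis $e_1,\dots,e_m$ of $U$. Add $U$ and all the spaces $\Gamma(e_j,\tau/m)$ to $V$.

### 4.2 Step 2: Training on the Groups

Draw $(D+1)\delta^{-O(1)}$ weighted points from each sampler $j$, and label them with the superclass of its block. Let $\hat R_j(f)$ be the weighted empirical loss on these points. Run multiplicative weights over the samplers, with the ERM oracle as best response [17], to obtain $\hat f\in\Delta(\mathcal F)$. The output of the round is $\hat f$ and the list of numbers $\hat R_j(\hat f)$.

### 4.3 Step 3: Probing the Trained Model

In each block, apply Lemma 2 to the loss of $\hat f$, averaged over its random choice of model. Add the resulting features to $V$ and $\mathcal A$.

## 5 Analysis of SIFT

Say that a pair of subclasses in one block is *split* by $\mathrm{lin}$, or by $\mathrm{quad}$, when that distance is at least the current resolution. Distances only grow and resolutions only shrink, so splits are permanent. Call a round *stable* if the next round starts with no new split. At most $k(k-1)$ rounds are unstable.

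In a stable round, any distance that starts below $\delta$ ends below $\delta^+<\delta/2$. Being split by neither distance is then an equivalence relation. We call its classes *groups*, and write
$$\pi_S=\sum_{c\in S}\pi_c,\qquad\mathcal P_S=\frac1{\pi_S}\sum_{c\in S}\pi_c\mathcal N_c.$$

**Lemma 6.** *Condition on the earlier rounds, and suppose $\dim V,\dim\mathcal A\le1/\delta$. W.h.p., either the features present after Step 1 already make the round unstable, or Step 1 returns at most $k^3$ samplers with the following properties.*

1. *Each sampler has $\mathbb Ew^2\le\delta^{-O(1)}$.*
2. *Each represents a signed measure within $\delta$ of some $\mathcal P_S$ in total variation norm.*
3. *Every group is represented.*

The distribution $\mathcal P_S$ can be far from Gaussian. For example, it can be a hard instance of [6]. The sampler carries this structure over from the real examples without identifying it.

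The risk on a group is an average of subclass risks. The best worst-group risk is therefore a lower bound on the best worst-subclass risk. In a stable round, Lemma 2 shows that the trained model has almost the same risk on all subclasses of a group, so it almost attains this lower bound.

**Theorem 2.** *Assume (A) or (B). SIFT runs in time*
$$\mathrm{poly}(d,D)\cdot\big(2\kappa/(\alpha\epsilon)\big)^{C(k)}$$
*and makes $O(k^2\log k/\epsilon^2)$ oracle calls. With probability at least $4/5$, it returns $\hat f\in\Delta(\mathcal F)$ with*
$$R_{\rm robust}(\hat f)\le\inf_{f\in\Delta(\mathcal F)}R_{\rm robust}(f)+\epsilon,$$
*together with a list of numbers within Hausdorff distance $\epsilon$ of the set of subclass risks $\{R_c(\hat f)\}_c$.*

Taking $\mathcal F=\{f\}$ removes the oracle and gives a measurement guarantee, which should be compared with Theorem 1.

**Corollary 1.** *Under (A), the worst-subclass error of any black-box classifier can be estimated to within $\epsilon$, with probability $4/5$ and without subclass labels, in time $\mathrm{poly}(d)(2\kappa/(\alpha\epsilon))^{C(k)}$.*

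The confidence of the estimate can be raised by taking a median of independent runs. The confidence of learning can then be raised by running SIFT several times and keeping the model with the best estimate.

## 6 Conclusion

For Gaussian subclasses, both measuring and mitigating hidden stratification avoid the $d^{\Omega(k)}$ barrier to recovering the subclasses. It suffices to distinguish the subclasses that the trained models treat differently, and the models themselves reveal how to do so.

The result is a complexity guarantee, and we report no experiments. The exponent $C(k)$ is very large and we have not computed it. The output is a randomized model, and the oracle must accept signed weights, which is a stronger requirement than ordinary ERM for general losses. Natural next questions are whether $C(k)$ can be made linear in $k$, and whether condition (A) can be removed for the 0–1 loss.

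## Appendix A: Derivations and Proofs

### A.1 Standard Facts

**(F1)** If $\Sigma\succeq I/K$ with $K\ge1$, the total variation distance from $\mathcal N(\mu,\Sigma)$ to another Gaussian is at most $O(K)$ times their parameter distance [18].

**(F2)** A nonzero polynomial $q$ of degree at most two in a Gaussian vector satisfies $\Pr(|q|\le t\|q\|_2)=O(\sqrt t)$ [19]. By hypercontractivity, it also satisfies $\Pr(|q|>t\|q\|_2)=O(e^{-\Omega(t)})$.

**(F3)** Let $x\sim\mathcal N(\mu,\Sigma)$ and $\beta=\Sigma u$. Let $g$ be a polynomial, evaluated at $u\cdot x$. Integration by parts gives
$$\mathbb E[gx]=\mu\,\mathbb Eg+\beta\,\mathbb Eg',$$
$$\mathbb E[g(xx^\top-I)]=(\Sigma-I+\mu\mu^\top)\mathbb Eg+(\mu\beta^\top+\beta\mu^\top)\mathbb Eg'+\beta\beta^\top\mathbb Eg''.$$

**(F4)** Suppose the pairs $(m_l,v_l)$ are distinct and the $q_l$ are polynomials. If a finite sum $\sum_lq_l(\xi)e^{m_l\xi+v_l\xi^2/2}$ vanishes identically, then every $q_l=0$. This follows by comparing growth as $\xi\to\infty$.

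**(F5)** Let $p_0,p_1,\dots$ be polynomials on a closed semialgebraic set. Let $F$ be a continuous semialgebraic function on that set which vanishes at their common zeros. Then there are $r_0$ and $C,c>0$ such that
$$|F(z)|\le C(1+|z|)^C\max_{r\le r_0}|p_r(z)|^c.$$
Indeed, by Hilbert's basis theorem, finitely many of the $p_r$ have the same common zeros. Let $p$ be the sum of their squares. Łojasiewicz's theorem gives $F^N=Gp$ for some $N\ge1$ and some continuous semialgebraic $G$. On a closed set, such a $G$ has polynomial growth. Both facts are in [20, Section 2.6].

We apply (F5) only to sets that depend on $k$ alone. Unless stated otherwise, estimates are sample averages, justified by Chebyshev's inequality in Euclidean or Frobenius norm.

### A.2 Proofs from Section 3

#### A.2.1 Proof of Lemma 1

Start with one block for each superclass, and process a block as follows.

Estimate its mean and covariance. Choose coordinates in which its mean has norm at most $1$ and its covariance is within $1/2$ of $I$ in Frobenius norm. This takes $\mathrm{poly}(d/\alpha)$ examples, since the procedure is affine invariant and $\mathbb E|x|^4=O(d^2/\alpha^2)$ in exactly whitened coordinates. Every weight is at least $\alpha$, so $\Sigma_c+\mu_c\mu_c^\top\preceq O(1/\alpha)I$.

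Let $Z=xx^\top$ and $M_c=\mathbb E_{\mathcal N_c}Z$. For symmetric $A$ with $\|A\|_F=1$,
$$\mathrm{Var}_{\mathcal N_c}\langle A,Z\rangle=2\|\Sigma_c^{1/2}A\Sigma_c^{1/2}\|_F^2+4\mu_c^\top A\Sigma_cA\mu_c=O(\alpha^{-2}).$$
Hence the covariance operator of $Z$ is the sum of two positive semidefinite operators. One has norm $O(\alpha^{-2})$. The other is the weighted covariance of the $M_c$, and has rank less than $k$.

Estimate the covariance operator to within $1$ in operator norm. Let $\Pi$ project onto the top $k$ eigenvectors of the estimate. On the orthogonal complement the true operator has norm $O(\alpha^{-2})$, so
$$\|(I-\Pi)(M_c-M_{c'})\|_F=O(\alpha^{-3/2}).$$
By (F2), there is $r=O(\alpha^{-1}\log n)$ such that an example from subclass $c$ satisfies $\|\Pi(Z-M_c)\|_F\le r$, except with probability $n^{-3}$.

Draw a pilot sample of size $O(1/\alpha)$, which w.h.p. meets every subclass of the block. Link pilot points whose values of $\Pi Z$ are within $4r$. Each subclass then lies in one connected component. Assign a fresh example to the component of its nearest pilot point. That point is within $2r$ of the example, and so within $4r$ of a pilot point from the example's subclass. The assignment is therefore correct.

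If there are several components, make them new blocks and process each in turn. Fewer than $2k$ blocks are processed, and a union bound gives the first claim.

If there is one component, then $\|\Pi(M_c-M_{c'})\|_F\le6kr$ for all $c,c'$. All the $\Sigma_c$ are then within $K_0=(2/\alpha)^{O(1)}\log n$ of $I$ in Frobenius norm, and $|\mu_c|\le K_0$.

It remains to bound $\Sigma_c$ from below. The block has probability at least $\alpha$, so $\mathrm{Cov}(x\mid y)\succeq(\alpha/2)I$ in its coordinates. Under (A), this gives $\Sigma_c\succeq\alpha I/(2\kappa)$.

Under (B), the losses are $\kappa\sqrt{2/\alpha}$-Lipschitz in these coordinates. Replace $x$ by $\sqrt{1-\sigma^2}\,x+\sigma\xi$, with $\xi\sim\mathcal N(0,I)$. An eigenvalue $s$ of $\Sigma_c$ becomes $s'=s+\sigma^2(1-s)\ge\sigma^2$, and
$$|\sqrt s-\sqrt{s'}|\le\sigma|1-s|.$$
Each subclass therefore moves by at most $2\sigma K_0$ in Wasserstein distance. Taking $\sigma=\epsilon\sqrt\alpha/(4\kappa K_0)$ proves the second claim. ∎

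#### A.2.2 Proof of Theorem 1

Write $k=2m+1$. Let $G_0$ and $G_1$ follow the Gauss–Hermite quadrature distributions with $m$ and $m+1$ nodes. Their supports are disjoint, and both match the moments of $\mathcal N(0,1)$ through degree $2m-1$.

Let $\nu_b$ be the law of $\sqrt{1-\sigma^2}\,G_b+\sigma\xi$, with $\xi\sim\mathcal N(0,1)$. It matches the same moments. Put
$$\nu=(\nu_0+\nu_1)/2,\qquad\psi=\tfrac12\,d\nu_1/d\nu\in[0,1].$$
Fix a component $\mathcal N_*$ of $\nu_1$. Choose $\sigma=\sigma(k)$ so small that $\mathbb E_{\mathcal N_*}\psi\ge0.9$.

By Lyapunov's convexity theorem, a $[0,1]$-valued function can be replaced by an indicator without changing its integrals against finitely many finite nonatomic signed measures. So there is a set $E$ with $\mathcal N_*(E)\ge0.9$ and
$$\int_Es^r\,d\nu=\tfrac12\int s^r\,d\nu_1\qquad(0\le r<2m).$$

For a unit vector $v$, let $v\cdot x\sim\nu$, and let $x$ be independently standard Gaussian on $v^\perp$. Let the model err exactly when $v\cdot x\in E$. This instance satisfies (A) with $\kappa=\sigma^{-2}$, and its worst-subclass error is at least $0.9$.

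The error bit $b$ is uniform. Given $b$, the density of $x$ relative to $\mathcal N(0,I)$ is
$$1+\sum_{r\ge2m}a_{b,r}H_r(v\cdot x),$$
where the $H_r$ are the orthonormal Hermite polynomials. Since $\sigma<1$, we have $\sum_ra_{b,r}^2=O(1)$.

Call $\mathcal N(0,I)$ with an independent uniform bit the *reference law*. Let $\phi(x,b)$ be a query, and let $\phi_{b,r}$ be the degree-$r$ Hermite part of $\phi(\cdot,b)$. We have $\langle H_r(v\cdot x),H_r(v'\cdot x)\rangle=(v\cdot v')^r$. Take $v,v'$ independent and uniform. Bounding an operator norm by the Hilbert–Schmidt norm gives, for $r\ge2m$,
$$\mathbb E_v\langle\phi_{b,r},H_r(v\cdot x)\rangle^2\le\|\phi_{b,r}\|_2^2\,\big(\mathbb E(v\cdot v')^{2r}\big)^{1/2}\le O(d^{-m})\,\|\phi_{b,r}\|_2^2.$$
By Cauchy–Schwarz, the mean square difference between the true and reference values of the query is $O(d^{-m})$.

Now run the algorithm with the reference answers. These are valid answers for the instance $v$, except with probability $O(qt^{-2}d^{-m})$.

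Next consider a single subclass $\mathcal N(0,I)$. Let the error set contain each cube of a fine grid independently with probability $1/2$. Over this choice, the true value of a query has mean equal to its reference value, and its variance tends to zero with the mesh. With probability tending to one, the reference answers are valid here too, and the model's error is at most $0.6$.

If $qt^{-2}d^{-m}$ is a sufficiently small constant, the same output must be at least $0.8$ with probability above $1/2$, and at most $0.7$ with probability above $1/2$. This is impossible. ∎

#### A.2.3 Proof of Lemma 2

Put $\rho=\sqrt{1-\sigma^2}$ and $\tilde h(x)=\mathbb E\,h(\rho x+\sigma\xi)$, where $\xi\sim\mathcal N(0,I)$. This noise moves each $\mathcal N_c$ by at most $2\sigma^2K$ in parameter distance. By (F1), a choice $\sigma=(\epsilon/K)^{O(1)}$ ensures $|\mathbb E_{\mathcal N_c}(h-\tilde h)|\le\epsilon/4$.

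The derivatives of $\tilde h$ are
$$\nabla\tilde h(x)=\frac\rho\sigma\,\mathbb E[h(\rho x+\sigma\xi)\,\xi],\qquad\nabla^2\tilde h(x)=\frac{\rho^2}{\sigma^2}\,\mathbb E[h(\rho x+\sigma\xi)(\xi\xi^\top-I)].$$
By Bessel's inequality, their Euclidean and Frobenius norms are at most $2/\sigma^2$. Both can be estimated by evaluating $h$.

For $s\in[0,1]$, let $a_\pm(s)=(s\pm\sqrt{2s-s^2})/2$, so that $a_++a_-=a_+^2+a_-^2=s$. A *probe point* is
$$z=a_+(s)x_1+a_-(s)x_2+a_+(1-s)x_3+a_-(1-s)x_4,$$
where $s$ is uniform and $x_1,\dots,x_4$ are independent draws from $\mathcal P$.

Let $\mathcal E$ be the event that their subclasses are $(c,c,c',c')$. It has probability at least $K^{-4}$. Given $\mathcal E$ and $s$,
$$z\sim\mathcal N\big(s\mu_c+(1-s)\mu_{c'},\ s\Sigma_c+(1-s)\Sigma_{c'}\big).$$
Differentiating the expectation of $\tilde h$ in $s$ and integrating over $[0,1]$ gives
$$\mathbb E_{\mathcal N_c}\tilde h-\mathbb E_{\mathcal N_{c'}}\tilde h=G\cdot(\mu_c-\mu_{c'})+\tfrac12\langle H,\Sigma_c-\Sigma_{c'}\rangle,\tag{1}$$
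where $G=\mathbb E[\nabla\tilde h(z)\mid\mathcal E]$ and $H=\mathbb E[\nabla^2\tilde h(z)\mid\mathcal E]$.

Draw $(K/\epsilon)^{O(1)}$ probe points. Estimate the gradient and Hessian at each to within $\epsilon/(16K)$. Let $V$ be the span of the gradient estimates, and $\mathcal A$ the span of the Hessian estimates.

The norm bounds above do not involve $d$. So, w.h.p. and for every pair $c,c'$, the averages over those probes for which $\mathcal E$ holds are within $\epsilon/(8K)$ of $G$ and $H$. The algorithm does not know which probes these are, but their averages lie in $V$ and $\mathcal A$.

Replacing $G$ and $H$ by their projections onto these spaces thus changes the right side of (1) by at most $\epsilon/2$. What remains is at most $2\sigma^{-2}(\mathrm{lin}_V(c,c')+\mathrm{quad}_{\mathcal A}(c,c'))$ in absolute value. ∎

### A.3 Proofs from Section 4

We take $r_0$ large enough for all the applications of (F5) below. Each is made separately for each possible number of components.

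#### A.3.1 Proof of Lemma 3

(a) Apply (F5) to pairs of mixtures with nonnegative weights and variances. Let $p_r$ be the difference of their $r$th moments. Let $F$ be the product of all their weights, times the Hausdorff distance between their sets of parameter pairs.

If all $p_r$ vanish, the moment generating functions agree, and $F=0$ by (F4). Hence two admissible mixtures whose first $r_0$ moments agree to within $3\zeta$ have parameter sets within $K^{O(1)}\zeta^{\Omega(1)}$. A grid search over the $O(1)$ parameters finds an admissible mixture that fits the given moments to within $2\zeta$.

(b) Introduce variables $a_l,b_l,c_l$, and put
$$p_r=\sum_l\mathbb E_l\big[a_ls^r+b_l(s^r)'+c_l(s^r)''\big].$$
Let $F$ be $|(a,b,c)|$ times the smallest distance between parameter pairs, taken to be $1$ if there is only one pair. If all $p_r$ vanish, then
$$\sum_l(a_l+b_l\xi+c_l\xi^2)\,e^{m_l\xi+v_l\xi^2/2}\equiv0,$$
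so $F=0$ by (F4). Apply (F5) at unit vectors $(a,b,c)$. It shows that the linear map $(a,b,c)\mapsto(p_r)_{r\le r_0}$ is injective, with least singular value at least $(\gamma/K)^{O(1)}$.

The transpose of this map sends the coefficients of $g$ to $(\mathbb E_lg,\mathbb E_lg',\mathbb E_lg'')_l$. It is therefore onto, and the minimum-norm solution has the stated size. ∎

#### A.3.2 Proof of Lemma 4

Drop the index $c$, and write $\Delta=\Sigma-I$ and $J=I-tB$. Completing the square shows that $\omega_t\mathcal N$ is a multiple of the Gaussian with precision matrix $\Sigma^{-1}-tB$ and mean $(I-t\Sigma B)^{-1}\mu$.

After the map $x\mapsto J^{1/2}x$, the mean is within $K^{O(1)}\tau$ of $\mu$, and the precision matrix is
$$J^{-1/2}(\Sigma^{-1}-tB)J^{-1/2}=I+J^{-1/2}(\Sigma^{-1}-I)J^{-1/2}.$$
We have $\|\Sigma^{-1}-I\|_F\le K^2$ and $\|J^{-1/2}-I\|_{\rm op}=O(\tau)$. This matrix is therefore within $O(K^2\tau)$ of $\Sigma^{-1}$ in Frobenius norm. Inverting it gives the claim about $\mathcal N_{c,t}$.

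With $E=t\Delta BJ^{-1}$, the total mass is
$$Z_{c,t}=\det(I-E)^{-1/2}\exp\big(\tfrac t2\,\mu^\top B(I-t\Sigma B)^{-1}\mu\big).$$
The argument of the exponential is $O(K^2\tau)$. Also $\|E\|_F=O(K\tau)$, and
$$\mathrm{tr}\,E=t\langle\Delta,B\rangle+t^2\,\mathrm{tr}(\Delta B^2J^{-1})=t\langle\Delta,B\rangle+O(\tau).$$
Since $\log\det(I-E)=-\mathrm{tr}\,E+O(\|E\|_F^2)$ and $\lambda_c\in[e^{-1/2},e^{1/2}]$, the estimate for $Z_{c,t}$ follows.

Finally,
$$\omega_t^4=\omega_{4t}\cdot\det(I-tB)^2\det(I-4tB)^{-1/2}.$$
In the logarithm of the determinant factor, the terms in $\mathrm{tr}\,B$ cancel, leaving $O(\|B\|_F^2)$. Thus $\mathbb E\,\omega_t^4=O(1)$. ∎

#### A.3.3 Proof of Lemma 5

Consider a mixture of bivariate Gaussians $(s,s')$. Let component $c$ have means $m_c,m_c'$, variances $v_c,v_c'$ and covariance $b_c$. Put $p_r=\mathbb E[s^r(s'^2-1)]$. If all $p_r$ vanish, then
$$0=\mathbb E[e^{\xi s}(s'^2-1)]=\sum_c\pi_c\big((m_c'+b_c\xi)^2+v_c'-1\big)e^{m_c\xi+v_c\xi^2/2}.$$
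Collect the components with equal $(m_c,v_c)$. By (F4), the coefficient $\sum\pi_cb_c^2$ of $\xi^2$ vanishes in each collection. So (F5) applies with $F=\sum_c\pi_c|b_c|$.

Now let $H_r=\mathbb E_{\mathcal P}[(u\cdot x)^r(xx^\top-I)]$ for $0\le r\le r_0$. By (F3), $\|H_r\|_F\le K^{O(1)}$. Estimate each $H_r$ to within $\eta$ in Frobenius norm, with total failure probability at most $\zeta$.

Each estimate then has at most $K^{O(1)}\eta^{-2}$ eigenvalues above $\eta$ in absolute value. Let $\Gamma$ be spanned by that many leading eigenvectors of each estimate, ordered by absolute eigenvalue. For a unit vector $e\perp\Gamma$, we have $|e^\top H_re|\le2\eta$ for all $r\le r_0$.

Apply the first paragraph to $(s,s')=(u\cdot x,e\cdot x)$. It gives
$$|e^\top\Sigma_cu|\le K^{O(1)}\eta^{\Omega(1)}.$$
This is at most $\zeta$ for a suitable $\eta=(\zeta/K)^{O(1)}$. ∎

### A.4 Proofs from Section 5

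#### A.4.1 Proof of Lemma 6

Work in one block. Call a quantity *moderate* if it is at most $\delta^{-O(1)}$, and *small* if it is at most $\delta^{-O(1)}\tau^{\Omega(1)}$. The implied constants depend on $k$ and $C_1$, but not on $C_2$ or $C_3$.

We first fix $C_1$ as described below. We then choose $C_2$ so that each of the finitely many small bounds in this proof is less than $\delta\gamma/100$. Last, we choose $C_3$ so that each term of the form $\tau^{-O(1)}\delta^+$ is at most $\tau$.

If the added features ever make the round unstable, there is nothing to prove. So assume that every distance that started below $\delta$ stays below $\delta^+$. Put two subclasses in the same *family* if their initial $\mathrm{lin}$ distance is below $\delta$. Families are then equivalence classes, and each is a union of groups. Write $(m_c,v_c)=(u\cdot\mu_c,u^\top\Sigma_cu)$.

**The random features separate the groups.** A uniform unit vector is a normalized Gaussian, and both spaces have dimension at most $1/\delta$. By (F2), for large enough $C_1$ the following hold w.h.p.

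* Subclasses in different families have pairs $(m_c,v_c)$ at distance at least $\gamma$.
* Subclasses split by $\mathrm{quad}$ satisfy $|\langle A,\Sigma_c-\Sigma_{c'}\rangle|\ge5K\gamma$.

The at most $\tau^{-2}$ eigenvectors removed from $A$ were added to $V$. So, within a family,
$$|\langle A-KB,\Sigma_c-\Sigma_{c'}\rangle|\le\tau^{-2}\delta^+.$$
Thus the $\lambda_c$ differ by a small amount within a group, and by at least $\gamma$ between different groups of one family.

**Each filter selects one group.** By Lemmas 3(a) and 4, both lists computed in (b) have small Hausdorff error w.h.p. After thinning, $\Theta$ has exactly one point for each family. The coefficients of $g$ and $p$ are moderate. By Lemma 4 and Hölder's inequality, $\mathbb Ew^2$ is moderate. For the same reason, all estimates in (c) can be made with $\mathrm{poly}(d)\tau^{-O(1)}$ examples.

Fix a filter $(\theta,\hat\lambda)$, and let $\chi_c$ indicate that $c$ is in the family of $\theta$. Before normalization, $(w,x_1)$ represents the signed measure
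$$g(u\cdot x)\sum_{c,t}\pi_ca_tZ_{c,t}\,\mathcal N_{c,t}(dx).\tag{2}$$
Under $\mathcal N_{c,t}$, the numbers $\mathbb Eg-\chi_c$, $\mathbb Eg'$ and $\mathbb Eg''$ are small. By (F3) and Lemma 4, the integrals of $1$, $x$ and $xx^\top-I$ against (2) differ by a small amount from those against
$$\sum_c\pi_c\,\chi_c\,p(\lambda_c)\,\mathcal N_c.$$
No factor of $d$ appears here, because $\|\Sigma_c-I\|_F\le K$.

If $|\lambda_c-\hat\lambda|>0.4\gamma$, then $p$ has a root at a small distance from $\lambda_c$, so $p(\lambda_c)$ is small. At most one group $S$ of the family has a member with $|\lambda_c-\hat\lambda|\le0.4\gamma$. If there is none, the mass is small and the filter is discarded.

Otherwise, $\chi_cp(\lambda_c)=b\mathbf 1[c\in S]$ up to a small error, for some moderate $b$. For every group, some filter has $b=1$ up to a small error. That filter is retained because $\pi_S\ge1/K$.

For any retained filter, let $\hat Z\ge1/(2K)$ be its estimated mass. It differs from $b\pi_S$ by a small amount, so
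$$\frac{\pi_c\chi_cp(\lambda_c)}{\hat Z}-\frac{\pi_c\mathbf 1[c\in S]}{\pi_S}\quad\text{is small for every }c.\tag{3}$$
Consequently $(\hat\mu,\hat\Sigma)$ is at a small distance from the mean and covariance $(\mu_S,\Sigma_S)$ of $\mathcal P_S$. In particular, $\hat\Sigma$ and its inverse have moderate operator norm.

**Resampling preserves the selected group.** All calls to Lemma 5 succeed, except with probability $O(\tau)$. Let $\Pi_U$ be the orthogonal projection onto $U$, and take $c,c'\in S$.

The space $V$ now contains $e_j$. Both $\Sigma_ce_j$ and $\Sigma_{c'}e_j$ are within $\tau/m$ of it. The compression of $\Sigma_c-\Sigma_{c'}$ to $V$ has operator norm below $\delta^+$. Hence
$$|(\Sigma_c-\Sigma_{c'})e_j|\le2\tau/m+\delta^+,\qquad|\Pi_U(\mu_c-\mu_{c'})|\le\delta^+.$$
Since $m\le\tau^{-O(1)}$, the norm $\|(\Sigma_c-\Sigma_{c'})\Pi_U\|_F$ is small. Moreover, $\Sigma_S$ is an average of the matrices $\Sigma_{c'}+(\mu_{c'}-\mu_S)(\mu_{c'}-\mu_S)^\top$. It follows that
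$$\|(\Sigma_c-\hat\Sigma)\Pi_U\|_F\ \text{ and }\ |\Pi_U(\mu_c-\hat\mu)|\ \text{ are small for }c\in S.\tag{4}$$

We have $L=\hat\Sigma^{1/2}\Pi_{\hat\Sigma^{-1/2}W}\hat\Sigma^{-1/2}$. So $L$ has moderate operator norm, $L=L\Pi_U$, and $(I-L)\hat\Sigma L^\top=0$. For any subclass $c$, resampling turns $\mathcal N_c$ into the Gaussian $\mathcal N_c'$ with mean and covariance
$$\mu_c-L(\mu_c-\hat\mu),\qquad\hat\Sigma+(I-L)(\Sigma_c-\hat\Sigma)(I-L)^\top.$$
By (4) and (F1), $\mathcal N_c'$ is at a small total variation distance from $\mathcal N_c$ when $c\in S$.

**Resampling cancels the other groups.** Let $c$ be any subclass of the block. The covariance of $\mathcal N_c'$ can also be written as
$$(I-L)\Sigma_c(I-L)^\top+L\hat\Sigma L^\top.$$
It is at least $I/(4K)$, because $|(I-L)^\top e|^2+|L^\top e|^2\ge|e|^2/2$ for every $e$.

If $x_1\sim\mathcal N_c$, the covariance between $x_2$ and $u\cdot x_1$ is $(I-L)\Sigma_cu$. This is small, since $\Sigma_cu$ is within $\tau$ of $W$.

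Now take $x_1\sim\mathcal N_{c,t}$. The pair $(u\cdot x_1,x_2)$ is Gaussian, with a law $Q$ at a small parameter distance from the product law $Q'=\mathcal N(m_c,v_c)\otimes\mathcal N_c'$. By (F1), $\|Q-Q'\|_{\rm TV}$ is small. By Cauchy–Schwarz, so is
$$\int|g|\,d|Q-Q'|\le\Big(\int g^2\,d(Q+Q')\Big)^{1/2}\|Q-Q'\|_{\rm TV}^{1/2}.$$
Resampling therefore turns $g(u\cdot x)\mathcal N_{c,t}$ into $\chi_c\mathcal N_c'$, up to a small error in total variation.

Sum over $c$ and $t$ in (2), divide by $\hat Z$, and use (3). Up to a small error, the sampler $(w,x_2)$ represents $\sum_{c\in S}(\pi_c/\pi_S)\mathcal N_c'$, and hence $\mathcal P_S$. There are at most $k^2$ filters in each of at most $k$ blocks. ∎

#### A.4.2 Proof of Theorem 2

Suppose for now that Lemma 1 succeeds and that we can sample exactly from each regular block. Risks refer to these regular distributions. Let $\mathrm{OPT}=\inf_{f\in\Delta(\mathcal F)}R_{\rm robust}(f)$.

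**Cost of the rounds.** Each round adds $\tau^{-O(1)}$ features, whether or not its estimates succeed. For large $C_3$, the dimension hypothesis of Lemma 6 therefore holds in every round.

A round takes time $\mathrm{poly}(d,D)\tau^{-O(1)}$. Every resolution is at least $\min(\epsilon,1/K)$ raised to the power $C_3^{20k^2}$. So the total time is $\mathrm{poly}(d,D)(K/\epsilon)^{O(1)}$.

**A stable round succeeds.** Suppose that Step 1 returns samplers as in Lemma 6. Let $S_j$ be the group of sampler $j$, and let $R_S$ denote risk under $\mathcal P_S$.

For $N$ samples, the expected uniform deviation of a weighted empirical loss is $O\big(\sqrt{\mathbb Ew^2\,(D+1)/N}\big)$ [21, Theorems 2.6.7 and 2.14.1]. Since $\delta\le\epsilon$, w.h.p.
$$|\hat R_j(f)-R_{S_j}(f)|\le2\epsilon\qquad\text{for all }j\text{ and all }f\in\Delta(\mathcal F).\tag{5}$$
The empirical risks then lie in $[-2,3]$. Multiplicative weights over at most $k^3$ objectives needs $O(\log k/\epsilon^2)$ oracle calls to achieve
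$$\max_j\hat R_j(\hat f)\le\inf_{f\in\Delta(\mathcal F)}\max_j\hat R_j(f)+\epsilon\le\mathrm{OPT}+3\epsilon.\tag{6}$$
The last inequality uses (5) and the fact that each $R_S$ is an average of subclass risks.

If the round is stable, subclasses in one group have both distances below $\delta^+$ after Step 3. By Lemma 2, w.h.p. their risks under $\hat f$ differ by at most $\epsilon+\delta^{-O(1)}\delta^+\le2\epsilon$. Together with (5), this gives
$$|R_c(\hat f)-\hat R_j(\hat f)|\le4\epsilon\qquad\text{for all }c\in S_j.$$
Every group is represented, so the returned list has Hausdorff error at most $4\epsilon$. By (6), $R_{\rm robust}(\hat f)\le\mathrm{OPT}+7\epsilon$.

Choose the constants so that, in each round, the probability that the round is stable and these conclusions fail is at most $1/20$.

**The last round is probably stable.** Imagine running all $20k^2$ rounds and choosing $T$ afterwards. At most $k(k-1)$ rounds are unstable, so round $T$ is unstable with probability at most $1/20$. Its output is therefore correct with probability at least $9/10$.

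**Returning to the original data.** Each block has probability at least $\alpha$, and we sample from it by rejection. W.h.p., this uses at most
$$\mathrm{poly}(d,D)\big(2\kappa\log n/(\alpha\epsilon)\big)^{O(1)}$$
examples. Since $(\log n)^{O(1)}=O(\sqrt n)$, this is at most $n$ for some $n=\mathrm{poly}(d,D)(2\kappa/(\alpha\epsilon))^{O(1)}$. We use this $n$ in Lemma 1, and stop if the examples run out.

Some example is sent to the wrong block with probability at most $1/100$. The overall success probability is thus at least $4/5$. The perturbation in Lemma 1 adds at most $2\epsilon$ to the excess risk and $\epsilon$ to the error of the list. Running SIFT with $\epsilon/9$ in place of $\epsilon$ completes the proof. ∎
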